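# Distributed Mean Estimation over Networks under Any Bit Budget: A Tree-Based Minimax Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimax risk of estimating a $d$-dimensional Gaussian mean when the samples are spread over a multi-hop network and $db$ bits may be transmitted in total. Suppose each node has $n$ samples and balls of equal radius have comparable sizes. Then, for every $b\ge1$, the risk is of order $\frac{\sigma^2d}{nb}\sum_{r<b}1/\mathrm{Vol}(r)$, where $\mathrm{Vol}(r)$ is the size of a ball of radius $r$. For arbitrary networks and sample sizes, the risk is within a factor $\log\log b$ of $\sigma^2d/N^*$. Here $N^*$ is the largest number of samples that a tree of length $b$ and polylogarithmic depth can collect. When $d>1$, this second result concerns protocols that use at most $b$ links. The lower bounds allow unlimited interaction and coding around cycles. The upper bounds communicate along one tree.

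## 1 Introduction

This paper studies how accurately a network can estimate a parameter from a *fixed number of transmitted bits*. Let $G=(V,E)$ be a connected graph with $K$ nodes. Node $v$ stores $n_v$ independent samples
$$X_{v,i}\sim\mathcal N(\theta,\sigma^2I_d),\tag{1}$$
where $\theta\in\mathbb R^d$ is unknown and $\sigma$ is known. Nodes talk only to their neighbors, and every hop of every bit is charged to a total budget of $db$ bits. At the end, one node outputs an estimate of $\theta$.

This is the basic model of learning in sensor networks and in federated systems without a server. It also covers linear regression with orthogonal local designs, since the local least squares estimates are then Gaussian with isotropic covariance.

When all machines reach a server in one hop, the trade-off between bits and risk is known. On a general network, the designer must decide both whose data to use and how to combine them on the way. A natural choice is to select a tree and average along it. However, a protocol with a small budget need not average the data of *any* set of nodes accurately. It can spread its bits thinly, lose most of the information at each stage, query nodes adaptively, and split messages around cycles. Lower bounds for accurate averaging do not cover such protocols. This leads to our question: *What is the minimax risk of a network at a given budget, and can any protocol do much better than a single tree?*

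Our main results are as follows.

- *Minimax Rate at Every Budget:* On networks with uniform volume growth and $n$ samples per node, the minimax risk is
$$\Theta\Big(\frac{\sigma^2d}{n}\cdot\frac1b\sum_{r=0}^{b-1}\frac1{\mathrm{Vol}(r)}\Big).$$
Thus the effective number of nodes is the harmonic mean of the ball sizes up to radius $b$. This class includes all vertex-transitive graphs, lines, stars and planar grids.

- *Arbitrary Networks and Sample Sizes:* The minimax risk lies between $c\,\sigma^2d/(N^*\log\log b)$ and $C\sigma^2d\log\log b/N^*$, where $N^*$ is the value of a depth-constrained tree selection problem. For $d=1$ this covers all protocols. For $d>1$ it covers those that use at most $b$ links.

- *Tree-Based Estimators:* Both upper bounds come from protocols on one tree. They need no prior bound on $\theta$.

The second result is not tight up to constants: its two sides differ by a factor $(\log\log b)^2$. Complete proofs are in the supplementary material.

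## 2 Related work

For machines that share a server or a blackboard, communication-constrained estimation was developed in [1, 2, 3], and sharp rates were obtained in [3, 4, 5]. We follow the Fisher information approach of [4], and use the comparison of Fisher information with mutual information from [6]. These bounds do not depend on the topology.

For multi-hop networks, Su and El Gamal [7] proved cut-set bounds for lossy averaging. Yang, Grover and Kar [8] strengthened them on tree networks, with bounds that are tight as the distortion tends to zero. Jayaram and Woodruff [9] used randomized rounding on a tree, with message lengths logarithmic in its depth. Our second algorithm combines such rounding with modulo quantization [10, 11]. Trees with concave aggregation costs appear in [12], and trees that trade length against depth in [13]. Our lower bounds use randomly shifted breadth-first layers, as in [14]. Their treatment of branching is modeled on the multiscale packing estimates of Jones [15].

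The closest work is on the coin problem in data streams. Braverman, Garg and Woodruff [16] showed that computing the majority of $K$ random bits takes $\Omega(\log K)$ memory. Braverman et al. [17] extended this to several passes. The idea of adding up the information that one message carries about data at many distances is theirs, and Lemma 2 is a graph version of it. Our results go further in three respects:

1. A stream is a line, while we treat graphs with branching and cycles.
2. The bound in [17] requires an accurate answer on the whole input, and its authors note that their technique does not tolerate large multiplicative errors. Our bounds hold however small a fraction of the information a protocol retains. This matters, because wasteful protocols can use exponentially shorter messages [18].
3. We obtain the risk as a function of the budget. To our knowledge, this was open for interactive protocols even on a line.

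## 3 Model and problem statement

A protocol runs in rounds. On each link, the round and direction of the next bit, if there is one, are determined by the bits that the link has already carried. Hence timing conveys no free information. The value of a bit is any function of the sender's samples, its private coins, and the bits it received in earlier rounds. Link $e$ carries at most $b_e$ bits, where
$$\sum_{e\in E}b_e\le db$$
and $b\ge1$ is an integer. A node $o$, specified by the protocol, outputs $\hat\theta$. Public coins may select the whole protocol. Its *risk* is $\sup_{\theta\in\mathbb R^d}\mathbb E_\theta\|\hat\theta-\theta\|^2$.

We write $n(A)=\sum_{v\in A}n_v$ and assume $n(V)>0$. Let $B(v,r)$ be the ball of radius $r$ in the graph distance, and let $\mathrm{Vol}(r)=\min_v|B(v,r)|$. The letters $c,C$ denote positive universal constants, and a subscript indicates dependence on a parameter.

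Our constant-factor lower bound uses the following condition.

**Assumption 1.** *Every node has $n$ samples, and there is an integer $\kappa\ge1$ such that $|B(v,r)|\le\mathrm{Vol}(\kappa r)$ for all $v\in V$ and $r\ge1$.*

**Remark 1.** Every connected graph satisfies
$$\mathrm{Vol}(R)\ge\min\Big\{K,\ \frac{R}{4r}\mathrm{Vol}(r)\Big\}\qquad(R\ge r\ge1).\tag{2}$$
Indeed, if $B(v,R)\ne V$, place balls of radius $r$ at spacing $3r$ along a shortest path of length $R-r$ from $v$. They are disjoint and lie in $B(v,R)$. By (2), the growth condition in Assumption 1 holds whenever balls of equal radius have sizes within a constant factor of each other.

## 4 Problem reformulation: two tree selection problems

We first consider a rooted subtree $T$ of $G$ in which every node contributes data. Let $T_v$ consist of $v$ and its descendants. An exact count over $T_v$ takes about $\log_2(1+|T_v|)$ bits, so we want a large tree with a small sum of these logarithms. Define
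$$\gamma(b)=\sum_{r=0}^{b-1}\frac1{\mathrm{Vol}(r)}.$$

**Lemma 1.** *For every connected $G$ and $1\le k<K$, there is a rooted subtree $T$ with more than $k$ nodes such that $\sum_{v\ne\mathrm{root}}\log_2(1+|T_v|)\le Ck\gamma(k)$.*

On an irregular network, some nodes should only relay messages. An *overlay tree* is a rooted tree on a subset of $V$, in which an edge $\{u,v\}$ has length $\mathrm{dist}(u,v)$. Its length is the sum of its edge lengths. Its depth is the largest number of overlay edges on a path from the root. For $b\ge16$, put $\lambda=\lceil\log_2b\rceil$, and call an overlay tree *shallow* if its depth is at most $\lambda^3$. Define
$$N^*=\max\{n(\mathcal T):\ \mathcal T\text{ is shallow and has length at most }b\}.$$

Overlay trees can be split. Walk around a tree of length $L$, traversing each edge twice, and group the visits by $\lfloor\text{elapsed length}/x\rfloor$. Each group spans a subtree of length at most $x$ and no greater depth. One of these subtrees $\mathcal T'$ satisfies
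$$n(\mathcal T')\ge\frac{n(\mathcal T)}{1+2L/x}.\tag{3}$$

## 5 Statistical limits: a layered information approach

Let layer $t$ consist of the nodes at distance $t$ from $o$, with empty layers for $t<0$. Fix integers $Q\ge16$ and $h\ge0$, and draw a shift $s$ uniformly from $\{0,\dots,Q^h-1\}$.

For $0\le j\le h$, a *slab of level $j$* is the union of the layers in $[a,a+Q^j)$, where $a\equiv s\pmod{Q^j}$. Its connected components are the *cells of level $j$*. Cells are nested across levels. For $j\ge1$, the *margin* of a cell $D$ is its part in the first and last $Q^{j-1}$ layers of the slab. The rest is its *core* $D^\circ$.

Let $W_A$ denote the samples and private coins of the nodes in $A$. Let $\Pi_D$ be the record of the links with exactly one end in $D$. Information is measured in nats.

**Lemma 2.** *For every $\theta$ and every value of the public coins,*
$$\mathbb E_s\sum_{j=1}^hQ^j\sum_{D\text{ of level }j}I(W_{D^\circ};\Pi_D)\le2db.$$

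A cut-set argument bounds each level by the budget. Lemma 2 says that all levels share one budget. It leads to the following theorem.

**Theorem 1.**

*(i) Under Assumption 1, every protocol has risk at least $c_\kappa\,\sigma^2d\,\gamma(b)/(nb)$.*

*(ii) For any $G$, any sample sizes and $b\ge16$, every protocol that uses at most $b$ links has risk at least $c\,\sigma^2d/(N^*\log\log b)$.*

**Remark 2.** A link is used if $b_e\ge1$. The condition in (ii) therefore holds automatically when $d=1$. It also holds whenever each used link carries at least one bit per coordinate.

## 6 Estimation algorithms: an aggregation-based distributed approach

Both algorithms treat the coordinates separately, so we describe them for $d=1$. In Algorithm 1, we rescale so that the local means $\bar X_v$ have variance one. In Algorithm 2, we take $\sigma=1$.

> **Algorithm 1** (Counting on a subtree with $m$ nodes and root $o$)
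>
> 1. For each $\omega\in\{m^{-1/4},1\}$, node $v$ draws two random signs with means $\cos(\omega\bar X_v)$ and $\sin(\omega\bar X_v)$.
> 2. The four counts of positive signs are added up the tree exactly.
> 3. The root forms $Z_\omega\in\mathbb C$, whose real and imaginary parts are the two averages of signs.
> 4. Starting from $x=\bar X_o$, it applies $x\leftarrow x+\omega^{-1}\mathrm{Arg}(Z_\omega e^{-i\omega x})$, first with $\omega=m^{-1/4}$ and then with $\omega=1$. It outputs $x$.

Exact counts are too expensive on long relay paths, so the second algorithm sends residues. An *estimate* is a pair $(z,m)$, where the mass $m$ is the number of samples behind $z$. Its holder only needs to know $z$ modulo $P(m)$, the power of two in $[8\lambda^3/\sqrt m,\,16\lambda^3/\sqrt m)$. Masses do not depend on the data and are known in advance. Put $\beta=\lceil\log_2(16\lambda^5)\rceil$.

> **Algorithm 2** (Modular averaging on a shallow tree with $N$ samples)
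>
> 1. Each node with $n_v\ge N/(2b+2)$ starts with the estimate $(\bar X_v,n_v)$. Nodes are processed from the leaves upward.
> 2. While a node holds several estimates, it takes the two lightest, $(z_1,m_1)$ and $(z_2,m_2)$, with $m_1\ge m_2$. If $m_1>\lambda^3m_2$, it discards the second. Otherwise, it decodes $z_2-z_1$ as its centered residue modulo $P(m_1)$, and replaces both by $\big(z_1+\frac{m_2}{m_1+m_2}(z_2-z_1),\ m_1+m_2\big)$.
> 3. A non-root node with a remaining estimate rounds it, randomly and without bias, to an adjacent multiple of $P(m)/2^\beta$. It sends the residue to its parent in $\beta$ bits.
> 4. Let $(z,N')$ be the root's estimate and $(z_e,m_e)$ the estimate sent over edge $e$. Along the path to a chosen node $o$ whose mean contributes to $z$, each parent sends down its approximation of $z-z_e$. This value is rounded to precision $\lambda^{-3}/\sqrt{N'}$ and clipped at $\pm5\lambda/\sqrt{m_e}$.
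> 5. Node $o$ clips its approximation of $z-\bar X_o$ at $\pm5\lambda/\sqrt{n_o}$, adds $\bar X_o$, and outputs the result.

**Theorem 2.** *On every connected $G$, the following risks are attainable with $db$ bits.*

*(i) If every node has $n$ samples, Algorithm 1 on a suitable subtree has risk at most $C\sigma^2d\,\gamma(b)/(nb)$.*

*(ii) For any sample sizes and $b\ge16$, Algorithm 2 on a suitable shallow tree uses at most $b$ links and has risk at most $C\sigma^2d\log\log b/N^*$.*

## 7 Examples

The following networks satisfy Assumption 1 with a universal $\kappa$. Evaluating $\gamma(b)/b$ gives their minimax risks up to universal constants.

| Network | Minimax risk divided by $\sigma^2d/n$ |
|---|---|
| Complete graph, star, square grid, complete binary tree | $\frac1K+\frac1b$ |
| Line, ring | $\frac1K+\frac{1+\log\min(b,K)}b$ |
| $w\times\ell$ grid or torus, $w\le\ell$ | $\frac1K+\frac1b\big(1+\frac{\log\min(b,\ell)}w\big)$ |

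In particular, a strip of logarithmic width is as good as a complete graph at every budget, although its diameter is almost linear.

The line also shows that the factor $\log\log b$ in Theorem 2(ii) cannot be removed. Take $K\ge b$ and number $k\le b$ consecutive nodes from zero. Join node $i>0$ to node $i-\lambda^{2j}$, where $\lambda^{2j}$ is the largest power of $\lambda^2$ dividing $i$. This tree is shallow and has length $O(k\log b/\log\log b)$. Hence $N^*\ge c\,nb\log\log b/\log b$, while the minimax risk is of order $\sigma^2d\log b/(nb)$.

## 8 Conclusion

We determined the minimax risk at every bit budget on networks with uniform volume growth, and showed that counting along one subtree attains it. For arbitrary networks and sample sizes, a shallow tree is optimal within a factor $(\log\log b)^2$. Two questions remain open: whether some tree protocol is always optimal within a constant, and whether the condition on the number of links can be dropped when $d>1$.

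# Supplementary material

## A Preliminaries

Take $\sigma=1$, and fix $\theta$ and the public coins. The *score* of a set $A$ is
$$S_A=\sum_{v\in A}\sum_i(X_{v,i}-\theta)\sim\mathcal N(0,n(A)I_d).$$
For $A\subseteq D$, define
$$f(A|D)=\tfrac1d\,\mathbb E\big\|\mathbb E[S_A\mid\Pi_D]\big\|^2,\qquad f(D)=f(D|D),\qquad F(A)=\tfrac1d\,\mathbb E\big\|\mathbb E[S_A\mid\hat\theta]\big\|^2.$$
We have $F(A)\le n(A)$. By the triangle inequality, $\sqrt F$ and $\sqrt{f(\cdot|D)}$ are subadditive on disjoint sets.

**Lemma 3.**

*(a) Given $\Pi_D$, the variables $W_D$ and $W_{V\setminus D}$ are independent. Everything computed inside $D$ is a function of $(W_D,\Pi_D)$.*

*(b) Let $D_1,\dots,D_m$ be disjoint, $A_i\subseteq D_i$ and $A=\bigcup A_i$. Then $f(A|D)\le\sum_if(A_i|D_i)$ for every $D\supseteq\bigcup D_i$. If $o\notin\bigcup D_i$, then also $F(A)\le\sum_if(A_i|D_i)$.*

*(c) If $A_1,\dots,A_m$ are disjoint subsets of $A\subseteq D$ with $n(A_i)>0$, then*
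$$I(W_A;\Pi_D)\ge\frac d2\sum_i\frac{f(A_i|D)}{n(A_i)}.$$

*Proof.* Partition $V$ into $D_0,\dots,D_m$, and let $\Pi$ be the record of the links between different parts. By induction on the rounds, $\Pi=\pi$ if and only if each part, when fed its incoming bits from $\pi$, produces its outgoing bits in $\pi$. The condition on $D_i$ involves only $W_{D_i}$ and the restriction of $\pi$ to the links leaving $D_i$. So the parts are independent given $\Pi$, and the conditional law of $W_{D_i}$ depends only on $\Pi_{D_i}$. With two parts, this gives (a).

For (b), let $D_0$ be the complement of $\bigcup_{i\ge1}D_i$, and put $Y_i=\mathbb E[S_{A_i}|\Pi_{D_i}]$. Then $\mathbb E[S_A|\Pi,W_{D_0}]=\sum_iY_i$. For $i\ne j$, conditional independence gives
$$\mathbb E\langle Y_i,Y_j\rangle=\mathbb E\langle S_{A_i},S_{A_j}\rangle=0.$$
Under the stated conditions, $\Pi_D$ and $\hat\theta$ are functions of $(\Pi,W_{D_0})$. Jensen's inequality now gives (b).

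For (c), the vector $\xi=(S_{A_i}/\sqrt{n(A_i)})_i$ is standard Gaussian and a function of $W_A$. The Donsker–Varadhan inequality with a linear test function gives $\mathrm{KL}(P_{\xi|\pi}\|P_\xi)\ge\frac12\|\mathbb E[\xi|\pi]\|^2$. Average over the values $\pi$ of $\Pi_D$. ∎

The next lemma is a form of the van Trees inequality.

**Lemma 4.** *If $F(V)\le M$ for every $\theta$ and every value of the public coins, then the risk is at least $d/M$.*

*Proof.* Let the risk be $R<\infty$, and draw $\theta\sim\mathcal N(0,\tau^2I_d)$. The gradient of the log posterior density given all samples and coins is $S_V-\theta/\tau^2$. Integration by parts gives
$$\mathbb E\langle\hat\theta-\theta,\ S_V-\theta/\tau^2\rangle=d.$$
We may replace $S_V$ by its expectation given $\hat\theta$, $\theta$ and the public coins. Cauchy–Schwarz then yields $d\le\sqrt R\,(\sqrt{dM}+\sqrt d/\tau)$. Let $\tau\to\infty$. ∎

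## B Proof of Lemma 2

Let $Z_t$ be the record of the links between layers $t-1$ and $t$. These sets of links are disjoint, so $\sum_tH(Z_t)\le db$. For $a\in\mathbb Z$, let $W_{a,j}$ be the data and private coins in the layers $[a+Q^{j-1},\,a+Q^j-Q^{j-1})$. With $t=a+Q^j$, put
$$I_{a,j}=I(W_{a,j};Z_a,Z_t)=I(W_{a,j};Z_a)+I(W_{a,j};Z_t\mid Z_a).$$

For fixed $a$, the variables $W_{a,1},\dots,W_{a,h}$ belong to disjoint layers and are independent. The first terms therefore sum over $j$ to at most $H(Z_a)$.

By Lemma 3(a), $(W_{a,j},Z_a)$ and $Z_t$ are independent given $Z_{t-Q^{j-1}}$. So the second term is at most
$$H(Z_t\mid Z_{t-Q^j})-H(Z_t\mid Z_{t-Q^{j-1}}).$$
For fixed $t$, this telescopes over $j$ to at most $H(Z_t)$. Hence $\sum_{a,j}I_{a,j}\le2db$.

The components $D$ of the slab $[a,t)$ have independent cores, and each $\Pi_D$ is part of $(Z_a,Z_t)$. Thus $\sum_DI(W_{D^\circ};\Pi_D)\le I_{a,j}$. Finally, $a\equiv s\pmod{Q^j}$ with probability $Q^{-j}$. ∎

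## C Proof of Theorem 1(i)

We may take $n=1$, by replacing the samples with their mean, treating the residuals as private coins, and rescaling. Put $M=F(V)\le K$, and assume $M>0$. By Lemma 4, it suffices to show that $\gamma(b)\le C_\kappa b/M$.

Take $Q=16$ and $r_j=16^j$. Let $h$ be the number of indices $j\ge1$ with $\mathrm{Vol}(\kappa r_j)\le M/4$. Put
$$L=12\lceil e^{160\kappa}\rceil,\qquad x_j=\frac{r_j}{\mathrm{Vol}(r_j)},\qquad y_j=\frac{r_j}{\mathrm{Vol}(\kappa Lr_j)}.$$
For $1\le j\le h$ we have $\mathrm{Vol}(r_j)<K$, so $\mathrm{Vol}(r_j)>r_j$ and $y_j\le x_j\le1$. Split the sum defining $\gamma(b)$ at the radii $\kappa Lr_1,\dots,\kappa Lr_{h+1}$. Beyond the last of them, $\mathrm{Vol}>M/4$. Therefore
$$\gamma(b)\le16\kappa L\Big(1+\sum_{j=1}^hy_j\Big)+\frac{4b}M.\tag{4}$$

Let $F_j=\mathbb E_s\sum_{D\text{ of level }j}f(D)$. By Lemma 3(b), $F_j$ is nonincreasing in $j$. By Lemma 3(b, c),
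$$F_0\le\sum_vf(\{v\})\le\frac2d\sum_vH(\Pi_{\{v\}})\le4b.$$
Separating $o$ from the other nodes similarly gives $M\le8b+2\le10b$. For $1\le j\le h$, the level-$j$ cell of $o$ lies in $B(o,r_j)$, so it has at most $M/4$ nodes. Separating it from the other cells gives $M\le2F_j+M/2$, that is, $F_j\ge M/4$.

We bound $\sum y_j$ over three kinds of levels.

*Lossy levels.* Call $j$ lossy if $F_j<F_{j-1}/2$. There are at most $\log_2(16b/M)\le16b/M$ such levels, and each has $y_j\le1$.

*Wide levels.* Call $j$ wide if, for some shift, a level-$j$ cell contains nodes $p,p'$ at distance at least $Lr$, where $r=r_j$. Let its slab be $[a,a+r)$. Since $Lr<2(a+r)$, we have $a\ge Lr/4$. Fix a path from $p$ to $p'$ inside the cell.

For each integer $1\le u\le L/12$, choose nodes on this path at distances $0,10ur,20ur,\dots\le Lr$ from $p$. There are at least $L/(10u)$ of them. Move each one along a shortest path toward $o$ until it reaches layer $a-3ur$. Each moves less than $4ur$, so the resulting nodes are more than $2r$ apart. Nodes for different $u$ lie at least $3r$ layers apart.

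The balls of radius $r$ around all these nodes are thus disjoint, and they lie in $B(p,2Lr)$. By Assumption 1,
$$\mathrm{Vol}(2\kappa Lr)\ge\frac L{10}\ln\frac L{12}\cdot\mathrm{Vol}(r)\ge16\kappa L\,\mathrm{Vol}(r).$$
By (2), every level $i\le h$ with $r_i\ge2\kappa Lr_j$ has $x_i\le x_j/2$. Divide the levels into residue classes modulo $\lceil\log_{16}(2\kappa L)\rceil$. In each class, $x_j$ at least halves from one wide level to the next. So the wide levels contribute at most $C_\kappa$.

*Remaining levels.* For any cell,
$$f(D^\circ|D)\ge\tfrac12f(D)-f(D\setminus D^\circ|D).$$
The margin is a union of cells of level $j-1$. Given $s\bmod16^{j-1}$, each such cell lies in a margin with probability $1/8$. By Lemma 3(b), at a level that is not lossy,
$$\mathbb E_s\sum_{D\text{ of level }j}f(D^\circ|D)\ge\frac{F_j}2-\frac{F_{j-1}}8\ge\frac{F_j}4\ge\frac M{16}.$$
At a level that is not wide, every cell has at most $\mathrm{Vol}(\kappa Lr_j)$ nodes. By Lemma 3(c), a remaining level contributes at least $dMy_j/32$ to the sum in Lemma 2. Hence these levels have $\sum y_j\le64b/M$.

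Substituting into (4) gives $\gamma(b)\le C_\kappa(1+b/M)$. Since $M\le10b$, the claim follows. ∎

## D Proof of Theorem 1(ii)

Replace $G$ by the component of $o$ in the graph of used links. The output is independent of all other nodes. Distances can only increase under this replacement, so an overlay tree built here is no longer in the original graph. We keep $N^*$ as defined for the original graph. Now $|V|\le b+1$.

Take $Q=\lambda^2$ and $r_j=Q^j$. Let $h$ be the largest integer with $r_h\le b$, so that $h\le\lambda/4$. A cell is *remote* if its level is at least one and it does not contain $o$. Cells of different levels count as different, and $r_D=r_j$ for a cell of level $j$. For $U\subseteq V$, define
$$p(U)=\sum_{D\text{ remote},\ D\cap U\ne\emptyset}r_D.$$

**Lemma 5.** *For every shift and every nonempty $U\subseteq V$, there is a shallow tree on $U$ of length at most $C(b+p(U))$. Consequently, by (3), there is a universal $C_1$ such that*
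$$n(U)\le C_1N^*\big(1+p(U)/b\big).\tag{5}$$

*Proof.* Put $X_0=U$. For $1\le j\le h+1$, let $X_j$ be a maximal subset of $X_{j-1}$ with pairwise distances greater than $15r_j$. Every node of $U$ is within $16r_j$ of $X_j$, and $X_{h+1}$ is a single node.

*Step 1: we show that $\sum_{j=0}^hr_j|X_j|\le p(U)+Cb$.* The term $j=0$ is at most $b+1$. Fix $1\le j\le h$ and write $r=r_j$. At most one node of $X_j$ is closer than $2r$ to $o$. The others lie in remote cells, and a cell of diameter at most $10r$ contains at most one of them. Here diameters are measured in $G$. Call the nodes left over *exceptional*, and let $e_j$ be their number. Since $\sum_{j\le h}r_j\le2b$, it suffices to prove $\sum_jr_je_j\le|V|$.

An exceptional node $u$ lies in a slab $[a,a+r)$ with $a\ge r$. Its cell is connected and has diameter greater than $10r$, so it contains a node $u'$ at distance exactly $5r$ from $u$. For each $t\in[a-r,a)$, move $u$ and $u'$ toward $o$ until they reach layer $t$. Each moves less than $2r$. This produces a pair in layer $t$ at distance strictly between $r$ and $9r$.

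A given layer receives pairs from only one slab of level $j$. Nodes of different pairs are more than $15r-10r-4r=r$ apart.

Let $\nu_t(x)$ be the least number of sets of diameter at most $x$ that partition layer $t$. In an optimal partition for $x=r$, all the paired nodes lie in different sets. Merging the two sets of each pair gives sets of diameter at most $11r\le r_{j+1}$. So layer $t$ receives at most $\nu_t(r_j)-\nu_t(r_{j+1})$ pairs. Each exceptional node produces $r_j$ pairs, and therefore
$$\sum_jr_je_j\le\sum_t\sum_j\big(\nu_t(r_j)-\nu_t(r_{j+1})\big)\le|V|.$$

*Step 2: we connect $X_j$ to $X_{j+1}$.* Let $\mathcal M$ be a minimum spanning tree of $U$ in the graph metric. A walk around a spanning tree of $G$ shows that $\mathcal M$ has length at most $2b$. For $0\le j\le h$, let $\ell_j$ be the total length of its edges with lengths in $(r_j,r_{j+1}]$. Let $k_j$ be one plus the number of its edges longer than $r_{j+1}$.

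Delete these long edges, and map each node of $U$ to a nearest node of $X_j$. The image is a graph on $X_j$ with at most $k_j$ components. Each edge has grown by at most $32r_j$, so a spanning forest of this graph has length at most $33r_j|X_j|+\ell_j$.

Root the forest, classify its edges by depth modulo $Q$, and delete the smallest class. This leaves at most $k_j+|X_j|/Q$ pieces, each of depth less than $Q$. Join the top of each piece to a nearest node of $X_{j+1}$, at a cost of at most $\min(15r_{j+1},b)$ per piece.

The total length over all $j$ is at most
$$\sum_{j=0}^h\big(48r_j|X_j|+\ell_j\big)+15\sum_{j=0}^{h-1}r_{j+1}k_j+b,$$
where we used $k_h=1$. We have $\sum_j\ell_j\le2b$. Each edge of $\mathcal M$ contributes at most twice its length to $\sum_{j<h}r_{j+1}(k_j-1)$, so $\sum_{j<h}r_{j+1}k_j\le6b$. By Step 1, the total is at most $C(b+p(U))$.

Every node of $X_j$ reaches $X_{j+1}$ in at most $Q$ of the chosen edges. A breadth-first tree of their union, rooted at $X_{h+1}$, has depth at most $Q(h+1)\le\lambda^3$. ∎

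We now show that $F(V)\le CN^*\log\lambda$, which proves the theorem by Lemma 4.

*Choosing the shift.* Order $V$ by first visit in a walk around a spanning tree. Consecutive distances sum to at most $2b$. A balanced binary search tree on this order has depth at most $\lambda$, and its edges at each depth have total length at most $2b$. By (3),
$$n(V)\le(1+4\lambda)N^*.$$
A node lies in some margin with probability at most $2h/Q\le1/(2\lambda)$. By Markov's inequality and Lemma 2, we can fix a shift for which the margins hold at most $CN^*$ samples and
$$\sum_{D\text{ remote}}r_D\,I(W_{D^\circ};\Pi_D)\le6db.\tag{6}$$

*Removing expensive nodes.* Let $U_0$ be the set of nodes that have samples and lie in no margin. Put $q=b/(2C_1N^*)$. Given $U_i$, assign to each remote cell meeting $U_i$ the weight
$$w_i(D)=\frac{r_D}{n(D\cap U_i)}.$$
Define
$$U_{i+1}=\Big\{v\in U_i:\sum_{D\ni v}w_i(D)\le q\Big\},\qquad A_i=U_i\setminus U_{i+1}.$$

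For $v\in U_i$, the remote cells that contain $v$ and meet $U_{i+1}$ are nested. They therefore share a node of $U_{i+1}$, and their weights sum to at most $q$. Multiplying by $n_v$ and summing over $v\in U_i$ gives $p(U_{i+1})\le q\,n(U_i)$. By (5),
$$n(U_{i+1})\le C_1N^*+n(U_i)/2.$$
After $m=\lceil\log_2\lambda\rceil$ steps, $n(U_m)\le CN^*$.

*Bounding their information.* Fix $i<m$. Let $t(D)$ be the sum of $w_i$ over $D$ and its remote ancestors. Draw $\tau$ uniformly from $(0,q)$, and select the cells with $t(D)-w_i(D)\le\tau<t(D)$. The selected cells are disjoint, cover $A_i$ and avoid $o$. A cell is selected with probability at most $w_i(D)/q$. Averaging Lemma 3(b) over $\tau$ gives
$$F(A_i)\le\frac1q\sum_Dw_i(D)f(A_i\cap D|D)\le\frac1q\sum_{D:\,A_i\cap D\ne\emptyset}r_D\,\frac{f(A_i\cap D|D)}{n(A_i\cap D)}.$$
The sets $A_i\cap D$ for $i<m$ are disjoint subsets of $D^\circ$. Lemma 3(c) and (6) yield
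$$\sum_{i<m}F(A_i)\le12b/q\le CN^*.$$
By the triangle inequality and Cauchy–Schwarz, $F(\bigcup_{i<m}A_i)\le CmN^*$. All other nodes together hold at most $CN^*$ samples. Hence $F(V)\le CmN^*$. ∎

## E Proof of Lemma 1

Grow a spanning tree from any root. At step $i$, take a node at the largest distance $\ell_i$ from the current tree. Join it by a shortest path to a nearest tree node, breaking ties in favor of the tree node added earliest.

The lengths $\ell_i$ are nonincreasing. If path $j$ attaches to a node added by path $i$, then $\ell_j<\ell_i$. Otherwise, its endpoint was already within distance $\ell_j$ of the tree before step $i$, contrary to the tie-breaking rule. So a node has at most $1+\dots+s\le s^2$ ancestors, itself included, on paths of length at most $s$.

Let $s=2^j$ with $j\ge2$. On every path longer than $s$, mark the nodes at positions $s,2s,\dots$ from its attachment point. A node at position $x$ is at distance $x$ from the earlier tree. The marked nodes are therefore at least $s$ apart, and there are at most $K/\mathrm{Vol}(s/2-1)$ of them. Hence the paths longer than $s$ contain at most $2sK/\mathrm{Vol}(s/2-1)$ nodes.

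Among the nodes with $|T_v|\ge16^j$, the lowest ones have disjoint subtrees, so there are at most $K/16^j$ of them. The others are their ancestors. Counting the root, the short paths and the long paths separately,
$$\#\{v:|T_v|\ge16^j\}\le1+\frac K{4^j}+\frac{2^{j+1}K}{\mathrm{Vol}(2^{j-1}-1)}.$$
The last term is at most $8K\sum_{2^{j-2}\le r<2^{j-1}}1/\mathrm{Vol}(r)$. Sum over the $j$ with $16^j\le3k$, using the trivial bound $K$ for $j\le1$. This gives
$$\sum_v\log_2\big(1+\min(|T_v|,3k)\big)\le CK\gamma(k).$$

Finally, partition the edges into subtrees with between $k$ and $3k$ edges. To do this, while at least $3k$ edges remain, take a lowest node with at least $k$ edges below it, and remove child branches until between $k$ and $2k$ edges have been removed. There are at least $(K-1)/(3k)$ pieces. Each node is a non-root node of at most one piece, where its subtree has size at most $\min(|T_v|,3k)$. The cheapest piece proves the lemma. ∎

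## F Proof of Theorem 2

**Part (i).** Put $k=\lfloor cb/\gamma(b)\rfloor$ for a small $c$. Since $\gamma(b)\ge\max(1,b/K)$, we have $k\le b$ and $k<K$. If $k=0$, a single local mean attains the bound. Otherwise, use the tree from Lemma 1, with $m>k$ nodes. Node $v$ sends $4\lceil\log_2(1+|T_v|)\rceil$ bits per coordinate, for a total of at most $Ck\gamma(b)\le b$.

We have $\mathbb EZ_\omega=e^{-\omega^2/2}e^{i\omega\theta}$. Put $\epsilon_\omega=|Z_\omega-\mathbb EZ_\omega|$. If $\epsilon_\omega\le1/4$, the phase of $Z_\omega$ is within $4\epsilon_\omega$ of $\omega\theta$. If also $\omega|x-\theta|\le1$, no wrap-around occurs, and the updated $x$ satisfies $|x-\theta|\le4\epsilon_\omega/\omega$.

Consider the event that $|\bar X_o-\theta|\le m^{1/4}$ and both $\epsilon_\omega$ are at most $m^{-1/4}/4$. On this event, the first update has error at most $1$, and the second has error at most $4\epsilon_1$. Moreover, $\mathbb E\epsilon_1^2\le2/m$.

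By Hoeffding's inequality and the Gaussian tail bound, the event fails with probability at most $Ce^{-c\sqrt m}$. The error never exceeds $|\bar X_o-\theta|+2\pi m^{1/4}$. By Cauchy–Schwarz, the mean squared error is at most $C/m$. Undo the scaling and sum over the coordinates.

**Part (ii).** Let $C_2$ be a large constant. By (3), there is a shallow tree of length $L\le b/(C_2\log\lambda)$ with $N\ge cN^*/\log\lambda$ samples. It has at most $b+1$ nodes. Routing its edges along shortest paths uses at most $b$ links.

*Retained mass.* Step 1 keeps at least $N/2$ samples. At any node, successive discarded masses grow by a factor greater than $\lambda^3$, and the surviving mass exceeds the last discarded one by the same factor. So the discarded total is at most $2/\lambda^3$ times the surviving mass. It follows that
$$N'\ge(N/2)(1+2/\lambda^3)^{-\lambda^3-1}\ge cN.$$

*Cost.* The upward pass uses at most $\beta L$ bits per coordinate. On the downward pass, edge $e$ carries $O(\log\lambda+\log(N'/m_e))$ bits. Choose $o$ among the contributing nodes with probability $n_o/N'$. A contributing edge then lies on the path with probability $m_e/N'$. Since $x\log_2(1/x)\le1$, some fixed choice of $o$ has
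$$\sum_{e\text{ on the path}}\mathrm{length}(e)\,\log_2(N'/m_e)\le L.$$
The total is at most $CL\log\lambda\le b$ bits per coordinate.

*Error.* First consider the ideal upward pass, which makes the same random roundings but does not reduce modulo $P(m)$. The error of an estimate $(z,m)$ is the sum of a $\mathcal N(0,1/m)$ variable and a martingale of rounding errors. Each sample crosses at most $\lambda^3$ edges. So the squared bounds on the martingale increments sum to at most
$$\sum_e\Big(\frac{m_e}m\Big)^2\frac1{\lambda^4m_e}\le\frac1m.$$
Thus $\mathbb E(z-\theta)^2\le2/m$. By Azuma's inequality and the Gaussian tail bound, $|z-\theta|\le2\lambda/\sqrt m$ except with probability $4e^{-\lambda^2/2}$. There are at most $3(b+1)$ estimates. Let $\mathcal E$ be the event that all of them satisfy this bound.

On $\mathcal E$, every merge has
$$|z_2-z_1|\le4\lambda/\sqrt{m_2}\le4\lambda^{5/2}/\sqrt{m_1}<P(m_1)/2.$$
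Also, $P(m_1+m_2)$ divides $P(m_1)$, which divides $P(m_2)$. By induction, all decodings are correct and the actual residues equal the ideal ones.

Each node then knows the exact differences between its retained inputs and its output, which is what Step 4 requires. The downward rounding errors add up to at most $1/\sqrt{N'}$, and no clipping occurs. Hence $|\hat\theta-z|\le1/\sqrt{N'}$ on $\mathcal E$.

In all cases, $|\hat\theta-\theta|\le|\bar X_o-\theta|+5\lambda/\sqrt{n_o}$, where $n_o\ge N/(2b+2)$. By Cauchy–Schwarz and $b\le2^\lambda$, the complement of $\mathcal E$ contributes at most
$$\frac{C\lambda^2b}N\big(b\,e^{-\lambda^2/2}\big)^{1/2}\le\frac CN.$$
The mean squared error per coordinate is therefore at most $C/N\le C\log\lambda/N^*$. ∎
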